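# A Sharp Lower Bound for the Average Tsallis Entropy of a Subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Haar-random pure state of dimension $mn$, with $m\le n$, the average entropy of the $m$-dimensional subsystem always exceeds its large-dimension value $\ln m-m/2n$. We determine how far this inequality extends to the Tsallis entropy of real index $q>0$. The average Tsallis entropy exceeds its Marchenko–Pastur value for all $m\le n$ if and only if $q\le(25+3\sqrt{65})/2=24.59\ldots$. We also find the exact threshold for each fixed ratio $m/n$. The proof rests on two bounds for the moments of complex Wishart matrices, valid in all dimensions for $q\ge4$ and $q\ge7$ respectively, which agree to first order in $1/mn$. Finally, the average Tsallis information of the smaller subsystem is nondecreasing in $m$, at every fixed $mn$, if and only if $q\le3$.

## I. Introduction

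The entropy of a subsystem is the basic measure of entanglement of a pure state, and its average over all pure states serves as a reference in quantum information and black hole physics [1,2]. For dimensions $m\le n$, Page conjectured [1], and others proved [3], that this average is

$$
S_{m,n}=\sum_{k=n+1}^{mn}\frac1k-\frac{m-1}{2n}>\ln m-\frac m{2n}. \tag{1}
$$

The inequality follows from the trapezoidal rule. It says that the large-dimension formula is also a lower bound in every dimension, with no error term.

The Tsallis entropy [4], $(1-\operatorname{tr}\rho^q)/(q-1)$, gives the usual entropy when $q\to1$. Malacarne, Mendes and Lenzi [5] obtained its average $S^{(q)}_{m,n}$ as a difference of two finite sums. Its large-dimension form, given by the Marchenko–Pastur law [6], is

$$
\widetilde S^{(q)}_{m,n}=\frac{1-m^{1-q}\mu_q(m/n)}{q-1},\qquad \mu_q(c)={}_2F_1(1-q,-q;2;c). \tag{2}
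$$

At $q=1$ this is the right side of Eq. (1). The exact sums do not reveal whether the inequality survives for other $q$.

Several nearby results are known. For integer $q$, Liu, Lloyd, Zhu and Zhu [7] bounded the average Rényi entropy through the average of $\operatorname{tr}\rho^q$. At $m=n$ they reached the Marchenko–Pastur value up to an $O(m^{-2})$ error. Kim *et al.* [8] expanded the same moment for large $n$ and real $q$. Moment estimates for Wishart matrices by Ledoux [9] and by Brailovskaya and van Handel [10] are designed to capture the order of the Tracy–Widom tail. The present question requires the exact coefficient of $1/mn$.

We use two known recurrences for these moments, one in the index [11] and one in the dimension [12]. The latter has recently been applied to the monotonicity of fractional moments [13], and difference equations in the dimension have been used to rederive average entropies [14].

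The aim of this work is to find exactly when $S^{(q)}_{m,n}>\widetilde S^{(q)}_{m,n}$. The inequality holds in all dimensions for $0<q\le(25+3\sqrt{65})/2$, and for no larger $q$. The main step is to show that, for $q\ge4$, a single shift of a parameter in the Marchenko–Pastur formula gives an upper bound for the exact moment. We also determine for which $q$ the average information, plotted in Ref. [5] for $q\le2.5$, is monotone in the dimension of the smaller subsystem.

Section II recalls the average entropy and the recurrences. The moment bounds are proved in Sec. III and applied to the entropy in Sec. IV. Section V treats the information, and a summary closes the paper.

## II. Average Tsallis Entropy of a Subsystem

Throughout, $1\le m\le n$, $q>0$, and

$$
N=mn,\quad s=m+n,\quad \alpha=n-m,\quad c=m/n,\quad \lambda=q(q+1).
$$

The reduced state is distributed as $\rho=W/\operatorname{tr}W$. Here $W=XX^\dagger$, and $X$ is an $m\times n$ matrix of independent standard complex Gaussians. The trace has a Gamma distribution of shape $N$ and is independent of $\rho$. Hence [5]

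$$
S^{(q)}_{m,n}=\frac1{q-1}\left(1-\frac{J_q}{G_qN^q}\right),\qquad J_q=\mathbb E\operatorname{tr}W^q,\qquad G_q=\frac{\Gamma(N+q)}{\Gamma(N)N^q}. \tag{3}
$$

The Marchenko–Pastur approximation to $J_q$ is

$$
P_q=mn^q\mu_q(c)=N\cdot\frac2\pi\int_{-1}^1\bigl(s+2\sqrt N\,u\bigr)^{q-1}\sqrt{1-u^2}\,du. \tag{4}
$$

The Marchenko–Pastur theorem, with convergence of moments, gives $J_q/P_q\to1$ when $m\to\infty$ with $n/m$ bounded. Equations (2)–(4) give

$$
(q-1)\bigl(S^{(q)}_{m,n}-\widetilde S^{(q)}_{m,n}\bigr)=m^{1-q}\mu_q(c)\left(1-\frac{J_q}{G_qP_q}\right). \tag{5}
$$

We therefore have to compare $J_q/P_q$ with $G_q$.

Since $G_q=\mathbb E(\operatorname{tr}W/N)^q$, we have $G_q<1$ for $q<1$ and $G_q>1$ for $q>1$. The digamma function obeys $\Psi(x)>\ln(x-\frac12)$, so $G_q$ increases for $q\ge1$. By concavity of the logarithm, for $q>1$,

$$
\int_{N+1}^{N+q}\Psi(x)\,dx>\frac{q-1}2\ln\bigl[(N+\tfrac12)(N+q-\tfrac12)\bigr]>\frac{q-1}2\ln[N(N+q)].
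$$

Thus

$$
G_q>\left(1+\frac qN\right)^{(q-1)/2}\qquad(q>1). \tag{6}
$$

Now regard $J_q$ as a function of $m$ at fixed $\alpha$, with $J_q=0$ at $m=0$. Write $\delta^2U(m)=U(m+1)-2U(m)+U(m-1)$. The recurrences of Refs. [11,12] are

$$
N\,\delta^2J_q=\lambda J_q, \tag{7}
$$

$$
(q+2)J_{q+1}=(2q+1)sJ_q+(q-1)(q^2-\alpha^2)J_{q-1}\qquad(q>1). \tag{8}
$$

We recall a derivation valid for real $q$. Let $\varphi_j$ be the orthonormal Laguerre functions for the weight $x^\alpha e^{-x}$, with positive leading coefficients. Put $f=\varphi_m$ and $g=\varphi_{m-1}$. They satisfy

$$
xf'=\tfrac12(s-x)f+\sqrt N g,\qquad xg'=-\tfrac12(s-x)g-\sqrt N f.
$$

The eigenvalue density of $W$ is $\sigma=\sum_{j<m}\varphi_j^2=\sqrt N(f'g-fg')$. It follows that

$$
x\sigma=\sqrt N(s-x)fg+N(f^2+g^2),\qquad (x\sigma)'=-\sqrt Nfg,
$$

$$
x(fg)'=\sqrt N(g^2-f^2),\qquad x(f^2-g^2)'=(s-x)(f^2+g^2)+4\sqrt Nfg.
$$

Write $[\,\cdot\,]_q$ for the integral against $x^q\,dx$ on $(0,\infty)$. The first three relations give

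$$
\sqrt N[fg]_q=qJ_q,\qquad N[f^2-g^2]_q=\lambda J_q,\qquad N[f^2+g^2]_q=(q+2)J_{q+1}-qsJ_q.
$$

Since $\delta^2J_q=[f^2-g^2]_q$, the middle identity is Eq. (7). Integrating the fourth relation against $x^{q-1}$ gives Eq. (8).

## III. Bounds for the Moments

### Comparison principle

Fix $q$ and $\alpha$. Suppose that $U(0)=0$, that $U(m)>0$ for $m\ge1$, and that $J_q/U\to1$ as $m\to\infty$. Then

$$
N\delta^2U\le\lambda U\ \text{ for all }m\ge1\quad\Longrightarrow\quad J_q\le U\ \text{ for all }m\ge1. \tag{9}
$$

The same implication holds with both inequalities reversed.

This is the discrete Sturm argument. The quantity $w_m=J_q(m+1)U(m)-J_q(m)U(m+1)$ has $w_0=0$, and Eq. (7) gives

$$
w_m-w_{m-1}=\frac{J_q}{N}\,(\lambda U-N\delta^2U).
$$

Hence $J_q/U$ is monotone in $m$, and it tends to $1$.

### Trial functions

Let $\langle\cdot\rangle_k$ be the average over $u\in[-1,1]$ with density proportional to $(1-u^2)^{k-1/2}$. Define

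$$
F_{p,k}(s,\nu)=\bigl\langle(s+2\sqrt\nu\,u)_+^p\bigr\rangle_k,
$$

where $(x)_+^p$ is $x^p$ for $x>0$ and zero otherwise. Then $P_q=NF_{q-1,1}(s,N)$.

Treat $m\ge0$ as continuous at fixed $\alpha$, and set $\nu=N+t$ with a constant $t\ge0$. Primes now denote $d/dm=2\partial_s+s\partial_\nu$. We shall need

$$
F_{p,k}'=\frac{p(p+2k+1)}{k+1}F_{p-1,k+1},\qquad (\nu F_{p,1})'=F_{p+1,0}. \tag{10}
$$

To prove these, integrate by parts to get

$$
\langle u\,\omega\rangle_k=\frac{\langle\omega_u\rangle_{k+1}}{2k+2},\qquad \langle\omega\rangle_k=\langle\omega\rangle_{k+1}+\frac{\langle u\,\omega_u\rangle_{k+1}}{2k+2}
$$

for any $C^1$ function $\omega(u)$. Let $p>2$, $r=2\sqrt\nu$ and $\omega=(s+ru)_+^{p-1}$. Since $(u+s/r)\,\omega_u=(p-1)\omega$,

$$
F_{p,k}'=2p\,\langle(1+su/r)\,\omega\rangle_k=p\left(2+\frac{p-1}{k+1}\right)\langle\omega\rangle_{k+1}.
$$

This is the first identity. The same two rules give

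$$
F_{p+1,0}=sF_{p,1}+\tfrac12p(p+3)\,\nu F_{p-1,2}=sF_{p,1}+\nu F_{p,1}',
$$

which is the second. They also give $\partial_\nu F_{p,1}=\frac12p(p-1)F_{p-2,2}$.

After integration over a compact interval of positive $m$, both sides of each identity in Eq. (10) are analytic in $p$. The identities therefore persist for $p>0$ when $t>0$. When $t=0$ we have $s\ge r$, and they persist for $p>-k-\frac12$, with $k=1$ in the second.

Put $y=F_{q-1,1}(s,N+t)$. Equation (10) yields

$$
\bigl[(N+t)\,y\bigr]''=\lambda y,\qquad y''=\tfrac16(q-1)(q-2)(q+2)(q+3)F_{q-3,3}. \tag{11}
$$

For $q>4$, two further derivatives show that $y''$ is convex in $m$. We pass from derivatives to differences with Taylor's formulas

$$
\delta^2U=\int_{-1}^1(1-|v|)\,U''(m+v)\,dv,\qquad \delta^2U-U''=\frac16\int_{-1}^1(1-|v|)^3\,U''''(m+v)\,dv. \tag{12}
$$

First take $t=0$ and $U=P_q=Ny$, so that $NU''=\lambda U$. By Eq. (11), $U''=\lambda y$ is concave for $1\le q\le2$ and convex for all other $q>0$. The first formula in Eq. (12) and the comparison principle give

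$$
\Delta_q:=J_q-P_q\ \begin{cases}\le0,&1\le q\le2,\\ \ge0,&0<q\le1\ \text{ or }\ q\ge2.\end{cases} \tag{13}
$$

These signs are close to the monotonicity results of Ref. [13], and we use them only as a tool.

### The upper bound

Let $q>4$ and choose $t=\lambda/12$. Put $Y=(N+t)y$ and $U=Ny$. By Eq. (11), $U=Y-Y''/12$. This is the combination used in Numerov's integration scheme [15]. Equation (12) gives

$$
\delta^2U-\lambda y=\delta^2Y-Y''-\tfrac1{12}\delta^2Y''=\lambda\int_{-1}^1\kappa(v)\,y''(m+v)\,dv,
$$

where

$$
\kappa(v)=(1-|v|)\left[\frac{(1-|v|)^2}6-\frac1{12}\right].
$$

The kernel $\kappa$ is even and has integral zero. On $(0,1)$ it changes sign once, from positive to negative. Since $y''$ is convex, $y''(m+v)+y''(m-v)$ is nondecreasing in $v\ge0$. The integral is therefore nonpositive, so $N\delta^2U\le\lambda U$.

Moreover, $U(0)=0$, and $U/P_q\to1$ by dominated convergence. The comparison principle, with continuity at $q=4$, gives

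$$
J_q\le N\,F_{q-1,1}\!\left(s,\;N+\frac{q(q+1)}{12}\right)\qquad(q\ge4). \tag{14}
$$

### The lower bound

Let $q\ge7$ and $t=0$. Set

$$
\dot y=\partial_\nu F_{q-1,1}(s,N),\qquad V=\frac\lambda{12}N\dot y.
$$

Differentiating Eq. (11) in $t$ gives $(N\dot y)''+y''=\lambda\dot y$. Hence

$$
V''=\frac{\lambda V}N-\frac{\lambda y''}{12}.
$$

The function $V$ is a positive multiple of $NF_{q-3,2}$. Both factors have nonnegative derivatives up to fourth order, so Eq. (12) gives $\delta^2V\ge V''$. Convexity of $y''$ and Eq. (12) also give

$$
\delta^2P_q\ge\frac{\lambda P_q}N+\frac{\lambda y''}{12}.
$$

Thus $U=P_q+V$ satisfies $N\delta^2U\ge\lambda U$. It vanishes at $m=0$, and $V/P_q=O(1/N)$. We conclude that

$$
J_q\ge P_q+V\qquad(q\ge7). \tag{15}
$$

### Explicit form of the bounds

Write $F_{p,1}(s,\nu)=s^pQ_p(z)$, where

$$
z=\frac{4\nu}{s^2},\qquad Q_p(z)=\langle(1+\sqrt z\,u)_+^p\rangle_1,\qquad R_p=\frac{Q_p}{Q_{p-1}}.
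$$

The value $\nu=N$ corresponds to $z_0=4c/(1+c)^2\le1$. Primes on functions of $z$ denote $d/dz$. Direct differentiation gives

$$
\frac{zQ_p'}{Q_p}=\frac p2\left(1-\frac1{R_p}\right). \tag{16}
$$

For $q\ge2$, define

$$
T_q(c)=(q+1)\left[1-\frac{(1+c)\,\mu_{q-1}(c)}{\mu_q(c)}\right]=(q+1)\left[1-\frac1{R_{q-1}(z_0)}\right]. \tag{17}
$$

By Eq. (16), $V/P_q=q(q-1)T_q(c)/(24N)$. This makes Eq. (15) explicit.

For Eq. (14), we need an estimate of $R_p$ with $p\ge1$. Let $b_\pm=1\pm\sqrt z$. Then $R_p$ is the mean of the density proportional to

$$
x^{p-1}\sqrt{(b_+-x)(x-b_-)},\qquad \max(0,b_-)<x<b_+.
$$

Compare it with the density proportional to $x^{p-1/2}\sqrt{b_+-x}$ on $(0,b_+)$, whose mean is $b_+(2p+1)/(2p+4)$. The ratio of the two is proportional to $(1-b_-/x)_+^{1/2}$. This ratio is nondecreasing for $z\le1$ and nonincreasing for $z\ge1$. Therefore

$$
R_p\ge b_+\frac{2p+1}{2p+4}\quad(z\le1),\qquad R_p\le b_+\frac{2p+1}{2p+4}\quad(z\ge1). \tag{18}
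$$

Now let $p\ge3$ and introduce

$$
\chi(z)=\frac{pQ_p}{2Q_p'}-z=\frac z{R_p-1}>0.
$$

We claim that $\chi(z)\ge\chi(z_0)$ for all $z\ge z_0$.

For $z<1$, the binomial series gives $Q_p={}_2F_1\bigl(-\frac p2,\frac{1-p}2;2;z\bigr)$. The hypergeometric equation becomes

$$
2z(1-z)\chi'=z(p+2-\chi)+\chi\,[4-(p-1)\chi]. \tag{19}
$$

Here $\chi(0)=4/(p-1)$ and $6\chi'(0)=p+2-\chi(0)>0$. Suppose that $\chi'$ has a first zero in $(0,1)$. At that point $\chi>\chi(0)$, so Eq. (19) forces $\chi<p+2$. Differentiating Eq. (19) there gives

$$
2z(1-z)\chi''=p+2-\chi>0,
$$

which is impossible at a first zero. Thus $\chi$ increases on $[0,1]$.

At $z=1$, Eq. (18) gives $\chi(1)=(p+2)/(p-1)$. For $z\ge1$, it gives

$$
R_p-1\le\frac{p-1}{p+2}+\frac{2p+1}{2p+4}\,(\sqrt z-1)\le\frac{p-1}{p+2}\,z,
$$

because $\sqrt z-1\le(z-1)/2$ and $2p+1\le4(p-1)$. Hence $\chi(z)\ge\chi(1)$ for $z\ge1$, and the claim follows.

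Since $(\ln Q_p)'=p/[2(z+\chi)]$, integration from $z_0$ gives

$$
\frac{Q_p(z)}{Q_p(z_0)}\le\left(1+\frac{z-z_0}{z_0+\chi(z_0)}\right)^{p/2}.
$$

Take $p=q-1$ and $z=z_0[1+\lambda/(12N)]$, and use $z_0/(z_0+\chi(z_0))=T_q(c)/(q+1)$. Equations (14) and (15) then take their final form.

**Theorem 1.** *For all $1\le m\le n$,*

$$
1+\frac{q-1}2\cdot\frac{q\,T_q(c)}{12\,mn}\ \le\ \frac{J_q}{P_q}\ \le\ \left(1+\frac{q\,T_q(c)}{12\,mn}\right)^{(q-1)/2}. \tag{20}
$$

*The upper bound holds for real $q\ge4$, and the lower bound for real $q\ge7$.*

## IV. Lower Bound for the Average Tsallis Entropy

Comparing Eq. (20) with Eq. (6) singles out the value $T_q(c)=12$. We first show that it is attained exactly once.

By strict log-convexity of moments, $R_p(z_0)$ increases strictly with $p$, and $R_1(z_0)=1$. Hence $T_q(c)$ increases strictly with $q$, starting from $T_2=0$. For $p>1$ and $z<1$, Eq. (16) gives

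$$
2z(\ln R_p)'=p\left(1-\frac1{R_p}\right)-(p-1)\left(1-\frac1{R_{p-1}}\right)>0.
$$

So for $q>2$, $T_q(c)$ also increases strictly with $c$.

Put $\theta=(1+\sqrt c)^2/\sqrt c$, so that $1-1/b_+=2/\theta$ at $z_0$. From $1\le R_p<b_+$ and Eq. (18),

$$
\frac{2(q+1)}\theta-\frac32\le T_q(c)<\frac{2(q+1)}\theta.
$$

The equation $T_q(c)=12$ therefore has a unique root $q_*(c)>2$. This root decreases strictly with $c$ and satisfies

$$
6\theta<q_*(c)+1\le\tfrac{27}4\theta. \tag{21}
$$

At $c=1$, Eq. (18) is an equality, and $T_q(1)=(q+1)(q-2)/(2q-1)$. Thus $q_*(1)$ is the larger root of $q^2-25q+10=0$.

We now go through the ranges of $q$, using Eq. (5).

*The range $0<q\le2$.* For $q<1$, Eq. (13) gives $J_q/P_q\ge1>G_q$. For $1<q\le2$, it gives $J_q/P_q\le1<G_q$. In both cases $S^{(q)}_{m,n}>\widetilde S^{(q)}_{m,n}$. The case $q=1$ is Eq. (1).

*The range $2<q\le3$.* Rescale $m$ and $n$ by a common large factor in Eq. (8). In the limit, $P_q$ obeys the same recurrence without the term $q^2$. Subtracting the two recurrences gives, for real $j>1$,

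$$
(j+2)\Delta_{j+1}-(2j+1)s\Delta_j+(j-1)\alpha^2\Delta_{j-1}=(j-1)j^2J_{j-1}. \tag{22}
$$

For $1<j\le2$, all three terms on the left are nonnegative by Eq. (13). Also $J_{j-1}\le mn^{j-1}$ by Jensen's inequality. Writing $\Delta_q=\varepsilon_q\,mn^{q-2}$ and using $s\ge n$, we obtain

$$
0\le-\varepsilon_q\le\frac{(q-1)q^2}{2q+1}\quad(1<q\le2),\qquad 0\le\varepsilon_q\le\frac{(q-2)(q-1)^2}{q+1}\quad(2<q\le3). \tag{23}
$$

In particular, $|\varepsilon_q|\le1$ in both ranges. Since $P_q\ge mn^q$, for $2<q\le3$ we get

$$
J_q/P_q\le1+1/n^2\le1+1/N=G_2<G_q.
$$

*The range $3<q\le4$.* Put $j=q-1$. Equations (4) and (13), with Jensen's inequality, give $P_{j+1}\ge Ns^j$ and $J_{j-1}\le P_{j-1}\le Ns^{j-2}$. Inserting these and Eq. (23) in Eq. (22),

$$
(j+2)\frac{\Delta_{j+1}}{P_{j+1}}\le\frac{2j+1}{ns}+\frac{j-1}{s^2}+\frac{(j-1)j^2}{s^2}\le\frac{17}{2N}.
$$

The last step uses $ns\ge2N$, $s^2\ge4N$ and $j\le3$. Thus $J_q/P_q<1+3/N<G_q$, by Eq. (6).

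*The range $4<q\le q_*(c)$.* Here $T_q(c)\le12$, so Eqs. (20) and (6) give

$$
J_q/P_q\le(1+q/N)^{(q-1)/2}<G_q.
$$

*The range $q>q_*(c)$.* Here $T_q(c)>12$ and $q>7$. As $N\to\infty$,

$$
G_q=1+\frac{q(q-1)}{2N}+O(N^{-2}).
$$

The lower bound in Eq. (20) has a strictly larger coefficient of $1/N$. At fixed $c$, it therefore exceeds $G_q$ for all large $N$.

We have reached the main result.

**Theorem 2.** *Let $q>0$ and $1\le m\le n$. If $q\le q_*(m/n)$, then*

$$
S^{(q)}_{m,n}>\frac{1-m^{1-q}\,{}_2F_1(1-q,-q;2;m/n)}{q-1}, \tag{24}
$$

*with the limit understood at $q=1$. If $c\in(0,1]$ is rational and $q>q_*(c)$, the reverse strict inequality holds for all sufficiently large $m,n$ with $m/n=c$. In particular, Eq. (24) holds for all $m\le n$ if and only if*

$$
q\le\frac{25+3\sqrt{65}}2=24.593\ldots
$$

For $q=2$, the theorem reduces to the fact that Lubkin's average purity [16], $(m+n)/(mn+1)$, is below $(m+n)/mn$. For $m=n$ and integer $q$, the moment $\mu_q(1)$ is the Catalan number $C_q$. Thus

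$$
\mathbb E\operatorname{tr}\rho^q<C_q\,m^{1-q}\qquad\text{for every }m\text{ and }q=2,3,\dots,24.
$$

For each integer $q\ge25$, this fails at all large $m$.

Jensen's inequality transfers Eq. (24) to the Rényi entropy. For $1<q\le q_*(m/n)$,

$$
\mathbb E\,\frac{\ln\operatorname{tr}\rho^q}{1-q}>\ln m-\frac{\ln\mu_q(m/n)}{q-1}. \tag{25}
$$

For integer $q$ in this range, Eq. (25) also holds over every exact state $q$-design, since only the average of $\operatorname{tr}\rho^q$ is used. This removes the error term from Theorem 1 of Ref. [7] for $2\le q\le24$. It also gives the corresponding bound for unequal dimensions.

## V. Average Information

The average information considered in Ref. [5] is the deficit from the maximum entropy,

$$
I^{(q)}_{m,n}=\frac{1-m^{1-q}}{q-1}-S^{(q)}_{m,n}.
$$

We compare two divisions of the same system, $N=mn=m'n'$, with $m<m'\le n'$. In this section, primes on $c$ and $\varepsilon_q$ refer to the second division.

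*The range $0<q\le1$.* Write $I^{(q)}_{m,n}=m^{1-q}K_{m,n}$, where

$$
K_{m,n}=\frac1m\mathbb E\operatorname{tr}\Phi(m\rho_{m,n})\ge0.
$$

Here $\Phi(x)=(x^q-1)/(q-1)$, or $x\ln x$ at $q=1$. In both cases $\Phi$ is convex.

Deleting each column of $X$ in turn expresses $\rho_{m,n+1}$ as a convex combination of states distributed as $\rho_{m,n}$. Each weight is independent of the state it multiplies. Convexity gives $K_{m,n+1}\le K_{m,n}$.

Next, the upper $m\times m$ block of $\rho_{m+1,n}$ is $w\rho_{m,n}$, where $w$ is independent of $\rho_{m,n}$ and has mean $m/(m+1)$. Jensen's inequality for compressions and unitary invariance give

$$
K_{m+1,n}\ge\frac1m\mathbb E\operatorname{tr}\Phi\bigl((m+1)w\rho_{m,n}\bigr)\ge K_{m,n}.
$$

Therefore $I^{(q)}_{m,n}\le I^{(q)}_{m',n'}$.

For $q>1$, put $h(c)=[\mu_q(c)-1]/c$. Equation (3) gives

$$
(q-1)G_qI^{(q)}_{m,n}=\frac{m^{3-q}}N\left[h(c)+\frac{\varepsilon_q}N\right]-(G_q-1)m^{1-q}. \tag{26}
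$$

At fixed $N$, the last term, with its sign, increases with $m$. It suffices to examine the first.

For $1<q\le3$, Euler's integral gives

$$
\frac{dh}{dc}=\frac{q(q-1)^2(q-2)}6\int_0^1\tau\,\mathbb E(1-c\tau B)^{q-2}\,d\tau, \tag{27}
$$

where $B$ has the Beta$(3-q,q+1)$ distribution, and $B=0$ at $q=3$.

*The range $2<q\le3$.* The expectation in Eq. (27) is at least $\mathbb E(1-B)=(q+1)/4$. Also $c'-c=(m'^2-m^2)/N\ge3/N$. Since $q(q+1)^2>16$, Eq. (23) gives

$$
h(c')-h(c)\ge\frac{q(q+1)(q-1)^2(q-2)}{16N}\ge\frac{\varepsilon_q}N.
$$

As $\varepsilon_q'\ge0$ and $m^{3-q}$ is nondecreasing, the first term of Eq. (26) does not decrease.

*The range $1<q\le2$.* The expectation in Eq. (27) is at most $\mathbb E(1-B)^{-1}=3/q$. With $h_0=h(0)=q(q-1)/2$, this gives

$$
0\le-\frac{dh}{dc}\le\frac{(q-1)^2(2-q)}4\le\frac{h_0}8.
$$

Hence $h\ge7h_0/8$, and the derivative of $m\,h(m^2/N)$ in $m$ is at least $5h_0/8$. By Eq. (23), $|\varepsilon_q'|\le h_0$, while $m'/N=1/n'\le\frac12$. Thus

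$$
m'\left[h(c')+\frac{\varepsilon_q'}N\right]>m\,h(c)>0.
$$

Multiplying by $m'^{\,2-q}\ge m^{2-q}$ and using $\varepsilon_q\le0$ shows that the first term of Eq. (26) increases.

*The range $q>3$.* Fix $m$ and let $n\to\infty$. Induction with Eq. (22), starting from Eq. (23), shows that $\varepsilon_q$ stays bounded. Equation (26) then gives

$$
N\,I^{(q)}_{m,n}\longrightarrow\frac q2\,m^{1-q}(m^2-1).
$$

This limit is positive at $m=2$ and tends to zero as $m\to\infty$. Choose $m'>2$ for which it is smaller than at $m=2$. For every sufficiently large multiple $N$ of $2m'$, the subsystem of dimension $m'$ then carries less average information than a qubit. At $q=4$ one may take $m'=3$.

**Theorem 3.** *Let $q>0$. The average information $I^{(q)}_{m,N/m}$ is nondecreasing over the divisors $m\le\sqrt N$, for every $N$, if and only if $q\le3$.*

## VI. Summary

The lower bound contained in Page's formula extends to the average Tsallis entropy, in all dimensions, exactly for $0<q\le(25+3\sqrt{65})/2$. At a fixed ratio $c=m/n$, the threshold is the root of $T_q(c)=12$, which Eq. (21) places near $6(1+\sqrt c)^2/\sqrt c$. Two effects compete at this threshold. The finite size of the Wishart matrix raises its high moments, while normalizing the state lowers them. Theorem 1 shows that the inequality is decided, for all sizes at once, by the first-order terms of these two effects. The monotonicity of the average information is lost much earlier, beyond $q=3$.

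Our counterexamples concern the average of $\operatorname{tr}\rho^q$. They do not decide whether the Rényi bound (25), in which the logarithm is averaged, continues to hold for $q>q_*(m/n)$.

## References

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] D. N. Page, Phys. Rev. Lett. **71**, 3743 (1993).

[3] S. K. Foong and S. Kanno, Phys. Rev. Lett. **72**, 1148 (1994); J. Sánchez-Ruiz, Phys. Rev. E **52**, 5653 (1995); S. Sen, Phys. Rev. Lett. **77**, 1 (1996).

[4] C. Tsallis, J. Stat. Phys. **52**, 479 (1988).

[5] L. C. Malacarne, R. S. Mendes and E. K. Lenzi, Phys. Rev. E **65**, 046131 (2002).

[6] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[7] Z.-W. Liu, S. Lloyd, E. Y. Zhu and H. Zhu, Phys. Rev. Lett. **120**, 130502 (2018); arXiv:1709.04313.

[8] M. Kim, M.-R. Hwang, E. Jung and D. Park, arXiv:2301.09074.

[9] M. Ledoux, Electron. J. Probab. **9**, 177 (2004).

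[10] T. Brailovskaya and R. van Handel, arXiv:2401.06284.

[11] U. Haagerup and S. Thorbjørnsen, Expo. Math. **21**, 293 (2003).

[12] F. D. Cunden, F. Mezzadri, N. O'Connell and N. Simm, Commun. Math. Phys. **369**, 1091 (2019).

[13] O. Hutník, arXiv:2608.12147; J. Baslingker and B. Dan, arXiv:2608.27532; L. D. Abreu and P. Patil, arXiv:2609.07802.

[14] Y. Huang, L. Wei, L. Wei and P. J. Forrester, arXiv:2608.27829.

[15] B. V. Numerov, Mon. Not. R. Astron. Soc. **84**, 592 (1924).

[16] E. Lubkin, J. Math. Phys. **19**, 1028 (1978).
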